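# Decomposing Causal Graphs in the Structural-Model Approach: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiter and Lukasiewicz showed that Halpern–Pearl causes and explanations are tractable over bounded domains once a decomposition of bounded width is supplied. They asked whether such decompositions can be found efficiently. We determine the cost of finding them in *reduced* causal graphs, from which irrelevant variables have been removed. For every fixed $l\ge2$, a decomposition of width at most $l$ can be found or ruled out in time $O(n^{l-1})$. Under the Strong Exponential Time Hypothesis, this exponent is optimal for every $l\ge3$, even on layered graphs. Without the reduction, width 2 is already NP-complete. We also show, unconditionally, that the largest possible layer in a reduced layered graph with a decomposition of width $l$ has size $l^{(1/2+o(1))l}$.

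## 1 INTRODUCTION

Halpern and Pearl [12] define causes by means of interventions in a system of structural equations. Deciding causation is $\Sigma_2^P$-complete under their original definition [8], and it remains intractable under the updated one [2]. This motivates the search for structure that algorithms can exploit.

Eiter and Lukasiewicz [9] identified such a structure. Extending work of Hopkins [13], they first remove irrelevant variables. They then cut the remaining causal graph into a chain of pieces, called a *decomposition*, and propagate information along the chain. If the domains and the pieces have bounded size, this decides causes and explanations in polynomial time. The size of the largest piece is the *width*.

Their general theorems require the decomposition as part of the input. For layered graphs, the layers form a decomposition, which they compute in linear time. Even there, a better one may exist.

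**Example 1.1** *(pipelines)* A reservoir $X$ supplies a town $Y$ through two pipelines $X\to A_1\to\dots\to A_4\to Y$ and $X\to B_1\to\dots\to B_4\to Y$. Two valves give further arrows $C\to A_3$ and $D\to B_3$. The layer $\{A_2,B_2,C,D\}$ has four variables. Letting one pipeline run ahead gives the pieces
$$\{X,A_1\},\quad\{A_2,C,B_1\},\quad\{A_3,B_2,D\},\quad\{A_4,B_3,B_4\},\quad\{Y\},$$
and thus width three. □

Whether decompositions of bounded width can be recognized and computed efficiently is left open in [9, Sections 6 and 7], and we know of no later answer. With $n$ denoting the number of variables, our results are as follows.

- For reduced graphs and each fixed $l\ge2$, we find a decomposition of width at most $l$, if one exists, in time $O(n^{l-1})$. For unreduced graphs, the problem is NP-complete at $l=2$.

- Our main result is the matching lower bound. Under the Strong Exponential Time Hypothesis (SETH), time $O(n^{l-1-\varepsilon})$ is impossible for every $l\ge3$ and $\varepsilon>0$. This holds even for reduced layered graphs whose layers already give width at most $l+1$.

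- We determine how far the layered decomposition can be improved. Among reduced layered graphs with a layer of at least $w$ variables, the least attainable width is $(2+o(1))\log w/\log\log w$.

- If a reduced graph has a decomposition of width $l$, we find one of width at most $l^{(1+o(1))l}$ in polynomial time, with a degree independent of $l$.

The lower bounds concern decompositions. They do not exclude deciding causes by other methods.

The closest earlier work is on graph bandwidth. Bandwidth $b$ is decidable in time $O(n^{b+1})$ by Saxe's dynamic program [15], which Gurari and Sudborough improved to $O(n^b)$ [11]. Our exact algorithm follows this approach. Dregi and Lokshtanov [7] excluded time $f(b)n^{o(b)}$ under the Exponential Time Hypothesis, and directed bandwidth is XNLP-complete [3]. These hardness results do not determine the exponent at any particular width. Approximations with a loss depending only on $b$ are known for trees [7] and for general graphs [5].

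From [7] we borrow the use of parallel paths whose offsets select objects and whose heavy spots must fit into holes. Reductions from orthogonal vectors to alignment problems appear in [4, 1]. The difficulty here is that the exact exponent requires $l-1$ paths to carry data. This leaves one unit of width for all synchronization and checking.

## 2 PRELIMINARIES

### 2.1 CAUSAL GRAPHS

Only the graph of a recursive causal model matters here. An instance consists of a directed acyclic graph $G$ on the set $V$ of endogenous variables and two nonempty sets $X,\Phi\subseteq V$. They contain the variables of the candidate cause and of the event, respectively. We assume that members of $X$ have no parents in $G$, since otherwise no decomposition exists. Every such graph arises from a binary model: let each parentless variable copy an exogenous one, and let every other variable be the disjunction of its parents.

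An instance is *reduced* iff the following hold.

**R1.** Every variable with a parent lies on a directed path from $X$ to $\Phi$.

**R2.** Every isolated variable belongs to $X\cup\Phi$.

The graph of the reduced causal model of [9, Section 3.2] has both properties.

An instance with $\Phi=\{Y\}$ is *layered* iff $V$ splits into a sequence of layers such that every arrow goes from one layer to the next, the first layer contains $X$, and the last is $\{Y\}$.

### 2.2 DECOMPOSITIONS

A *decomposition* [9, Section 5.1] is an ordered partition $(T^0,\dots,T^k)$ of $V$, with subsets $S^i\subseteq T^i$, subject to the following conditions. We put $S^{-1}=T^{k+1}=\emptyset$.

- (a) $\Phi\subseteq T^0$ and $X\subseteq S^k$.
- (b) No arrow joins $(T^0\cup\dots\cup T^i)\setminus S^i$ and $T^{i+1}\cup\dots\cup T^k$.
- (c) All children of members of $S^i$ lie in $(T^i\setminus S^i)\cup S^{i-1}$.
- (d) All parents of members of $S^i$ lie in $T^{i+1}$.

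Its *width* is $\max_i|T^i|$, and $\operatorname{dw}(G)$ is the least width of a decomposition. The bound printed in the conference version of [9] omits $i=0$. That index must be included, since otherwise the one-piece decomposition would always have bounded width.

A *schedule* is a map $\tau\colon V\to\mathbb Z$, whose values we call *levels*, with the following properties.

**S1.** The parents of each variable $B$ share one level, which is $\tau(B)$ or $\tau(B)-1$.

**S2.** All of $X$ is on the lowest level, and all of $\Phi$ is on the highest.

Its width is the largest number of variables on one level. We usually number the levels from 0. No arrow crosses an empty level, so empty levels can be deleted.

**Proposition 2.1** *An ordered partition $(T^0,\dots,T^k)$ belongs to a decomposition iff putting each $T^i$ on level $k-i$ gives a schedule.*

**Proof.** Take a decomposition. By (d), the parents of $B\in S^i$ lie in $T^{i+1}$. Now let $B\in T^i\setminus S^i$ have a parent $A\in T^j$. Condition (b) excludes $j>i$. If $j<i$, then (b) forces $A\in S^j$, contradicting (c). Thus S1 holds, and (a) gives S2.

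Conversely, given a schedule, let $S^i$ consist of the members of $T^i$ with no parent in $T^i$. Every arrow starting in $T^i$ then ends in $T^i\setminus S^i$ or in $S^{i-1}$, and (a)–(d) follow. □

### 2.3 ORTHOGONAL VECTORS

SETH [14] asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

In the problem $c$-OV, we are given $c$ lists of $N$ vectors in $\{0,1\}^d$. We ask whether one vector can be chosen from each list so that the choice is *orthogonal*, meaning that every coordinate is 0 in some chosen vector.

**Theorem 2.2 (see [16])** *Under SETH, for all $c\ge2$ and $\varepsilon>0$, there is no algorithm for $c$-OV with running time $N^{c-\varepsilon}d^{O(1)}$.*

The standard reduction splits the variables of a formula into $c$ equal groups. For each assignment to a group, it lists the indicator vector of the clauses which that assignment does not satisfy.

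## 3 UNREDUCED CAUSAL GRAPHS

We first show that removing irrelevant variables is essential.

**Theorem 3.1** *For instances that need not be reduced, deciding $\operatorname{dw}(G)\le2$ is NP-complete.*

**Proof.** A schedule is a certificate. For hardness, we use the strongly NP-complete problem 3-Partition [10]: given integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$, can they be split into $m$ groups of sum $B$?

Let $K=m(B+1)-1$, and take a path $V_1\to\dots\to V_K$ with $X=\{V_1\}$ and $\Phi=\{V_K\}$. For each $p\le K$ divisible by $B+1$, give $V_{p+1}$ one new parent. Add disjoint directed paths with $a_1,\dots,a_{3m}$ variables.

There are $2K$ variables, and a schedule has at most $K$ levels. Width 2 therefore forces $K$ full levels, each containing one $V_p$. By S1, the new parents fill every $(B+1)$-th level. This leaves $m$ intervals of $B$ levels, with one free place on each level. Each added path occupies consecutive levels, so these paths fit iff the required split exists. □

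## 4 REDUCED CAUSAL GRAPHS

In this section, instances are reduced and $l\ge2$ is fixed. Constants may depend on $l$. We assume that $|X|,|\Phi|\le l$ and that all degrees are at most $3l$, since otherwise $\operatorname{dw}(G)>l$. By R1 and R2, every variable outside $X\cup\Phi$ has a child.

Consider nonempty sets of at most $l$ variables. Such a set is *initial* iff it contains $\Phi$ and all children of its members. It is *final* iff it contains $X$ and all parents of its members. A set $T'$ is a *successor* of $T$ iff:

- $T\cap T'=T\cap X=T'\cap\Phi=\emptyset$;
- each member of $T$ has all its parents in $T$ or all in $T'$;
- all children of members of $T'$ lie in $T\cup T'$.

These local conditions characterize decompositions.

**Lemma 4.1** *A sequence $T^0,\dots,T^k$ is the partition of a decomposition of width at most $l$ iff $T^0$ is initial, $T^k$ is final, and each $T^{i+1}$ is a successor of $T^i$.*

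**Proof.** By Proposition 2.1, it suffices to show that the local conditions put every variable in exactly one set. This is immediate for $X\cup\Phi$.

For any other variable $A$, choose a child $B$. By induction in reverse topological order, $B$ lies in exactly one $T^i$. The condition on parents puts $A$ in $T^i$ or $T^{i+1}$. The condition on children excludes every other set, and these two sets are disjoint. □

There are $\Theta(n^l)$ candidate sets. The next proof saves a factor of $n$ by passing over sets at which no choice arises.

**Theorem 4.2** *For each fixed $l\ge2$, a decomposition of width at most $l$ of a reduced instance can be found or ruled out in time $O(n^{l-1})$.*

**Proof.** We search from the initial sets along successors. Following children shows that every member of a successor of $T$ belongs to $X$ or is within distance $l$ of $T$. Likewise, every member of an initial set belongs to $X$ or is within distance $l$ of $\Phi$. Hence the initial sets, and the successors of any set, can be listed in constant time.

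Call $T$ *loose* iff $|T|=l$, it avoids $X\cup\Phi$, and its members have pairwise undirected distance greater than 2. Only $O(n^{l-1})$ sets are not loose, and they can be indexed in a table of that size. Call a variable *plain* iff it is outside $\Phi$ and has exactly one parent and one child.

Suppose that a loose set $T$ is reached and has a successor. We claim that its members are plain.

- Each member has a child, no two share one, and all these children lie in the preceding set. So each has exactly one child.
- Each member has a parent. Otherwise, by R1, its child would have a second parent. That parent would also lie in $T$, contradicting looseness.
- No two members share a parent, and all their parents lie in the successor. So each has exactly one parent.

Now replace all members of $T$ by their parents, repeatedly, for as long as all the replacements are plain. Every set obtained consists of $l$ pairwise nonadjacent variables and is the unique successor of the previous set. After storing the maximal paths of plain variables in arrays, we can jump to the last such set in constant time. Each of its successors contains a variable that is not plain. By the claim, that successor is either not loose or a dead end.

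The search therefore stores only sets that are not loose, and spends constant time on each. Expanding the jumps along a successful walk gives the decomposition. □

## 5 PARALLEL PATHS

In this section, we prove that the exponent in Theorem 4.2 is optimal under SETH.

**Theorem 5.1** *Assume SETH, and fix $l\ge3$ and $\varepsilon>0$. Then $\operatorname{dw}(G)\le l$ cannot be decided in time $O(n^{l-1-\varepsilon})$. This holds even for reduced layered instances in which $X$ and $\Phi$ are singletons and every layer has at most $l+1$ variables.*

Put $c=l-1$. Our graph has $c$ disjoint directed paths of equal length, called *threads*. A variable $X$ is the parent of their first variables, and a variable $Y$ is the child of their last variables.

Each position of a thread is *light* or *heavy*. For a heavy position, we give the next variable of the thread an additional, parentless parent. By S1, this side input is on the same level as the heavy position. The first and last positions will be light. Such a graph is reduced and layered.

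In any schedule, all threads end on a common level $K$, and every thread meets each of the levels $1,\dots,K$. At width $c+1$, each of these levels has only one spare place. We say that a thread *skips* on a level iff two of its positions lie there. Thus:

> **(∗)** Each of the levels $1,\dots,K$ accommodates at most one event, where an event is a heavy position or a skip.

### 5.1 CONSTRUCTION

Take an instance of $c$-OV whose $i$-th list is $v_i^0,\dots,v_i^{N-1}$. Pad every vector with $4c$ zeros at each end. Let $d>8c$ be the resulting dimension, with coordinates $0,\dots,d-1$. Define
$$g=2(d-1),\qquad \sigma=10g,\qquad P=(2c-1)\sigma,\qquad Q=dP,\qquad \Lambda=2cNQ,$$
$$a=(c-1)\sigma+g,\qquad \delta_i=2g+i\quad(1\le i<c).$$

A *block* has $Q$ positions and consists of $d$ *frames* of $P$ positions. Each frame consists of $2c-1$ *slots* of $\sigma$ positions. Frame $k$ of a block has the following *special* positions, counted from 0.

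| Name | Positions | Range |
|---|---|---|
| key of thread $i$ | $(i-1)\sigma$ and $(i-1)\sigma+\delta_i$ | $1\le i<c$, only if $k=0$ |
| gate $\gamma$ | $a-\gamma$ | $\gamma\in\{0,2k,g\}$ |
| data position of thread $i$ | $(c+i-2)\sigma$ | $2\le i\le c$ |

A frame has at most $3c$ special positions, and no two special positions are adjacent. The gates share one slot, while each key and each data position has its own. Special positions in different slots are more than $7g$ apart.

Every thread has $10\Lambda$ positions. Each of the threads $2,\dots,c$ has $\Lambda$ light positions, then a *body* of $8\Lambda/Q$ blocks, and then $\Lambda$ light positions. Block $j=0,1,\dots$ of thread $i$ carries the vector $v_i^{j\bmod N}$. In frame $k$, the thread's own data position is heavy iff coordinate $k$ of that vector is 1. The other positions of the bodies are as follows.

- Thread $c$, the *clock*, is light at all other special positions and heavy at all nonspecial positions.
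- A thread $i$ with $2\le i<c$ is heavy at its own key and light elsewhere.

Thread 1 is the *probe*. Write its vectors consecutively as bits $b_0,\dots,b_{Nd-1}$, and put $e_f=b_0+\dots+b_{f-1}$. Its body begins after $4\Lambda$ light positions. Counted from there, its only heavy positions are:

- an opening key at $0$ and $\delta_1$;
- *mark* $f$ at $fP+a+e_f$, for $0\le f<Nd$;
- a closing key at $NQ+e_{Nd}+g$ and $NQ+e_{Nd}+g+\delta_1$, which ends the body.

The probe's body has at most $2NQ\le\Lambda/2$ positions.

Informally, the two keys force the probe to gain $g$ levels on the clock. The gates allow this gain only within a single block, at two levels per frame. There is room for the necessary skips exactly when the vectors meeting in that block are orthogonal.

### 5.2 FROM VECTORS TO DECOMPOSITIONS

**Lemma 5.2** *If $v_1^{j_1},\dots,v_c^{j_c}$ are orthogonal, then $\operatorname{dw}(G)\le l$.*

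**Proof.** Put $X$ alone on level 0, and start all threads on level 1. It remains to specify the skips.

For $i\ge2$, choose $0\le x_i<N$ with
$$4\Lambda/Q+j_1+x_i\equiv j_i\pmod N.$$
During the first $cNQ$ levels, let thread $i$ skip $x_iQ$ times, one thread after another. All threads are still in their initial light parts. Afterwards the blocks of threads $2,\dots,c$ are aligned, so their heavy positions never share a level. Call a level *free* iff none of these threads is heavy there.

The probe makes no skips before its body. Its opening key therefore falls on the key of thread 1 in some block of the clock. Number blocks and frames from that block on. In block $j_1$, each thread $i\ge2$ then carries $v_i^{j_i}$.

We place mark $f=jd+k$, where $0\le k<d$, on gate $\gamma_f$ of frame $f$, where
$$\gamma_f=\begin{cases}0&j<j_1,\\ 2k&j=j_1,\\ g&j>j_1.\end{cases}$$
All gates are free. This placement requires $b_f+\gamma_{f+1}-\gamma_f$ skips between marks $f$ and $f+1$. We check that enough free levels lie strictly between them.

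- If $\gamma_{f+1}=\gamma_f$, at most one skip is needed. We use gate $g$ of frame $f+1$ when the common value is 0, and gate 0 of frame $f$ when it is $g$.
- If $j=j_1$ and $0<k<d-2$, then $2+b_f$ skips are needed. Both of those gates are available. If $b_f=1$, orthogonality supplies a free data position as well.
- If $j=j_1$ and $k\in\{0,d-2\}$, then $k$ is a padding coordinate, so two skips are needed. One of those gates and the clock's data position are available.

With no further skip, the closing key falls on the key of thread 1 in block $N$.

So far, each thread has skipped at most $NQ$ times. Put $K=10\Lambda-NQ$. During the last $cNQ$ of the levels $1,\dots,K$, all threads are in their final light parts. Let them skip there, one after another, until each has skipped exactly $NQ$ times. They all end on level $K$, and we put $Y$ on level $K+1$. This is a schedule of width at most $c+1$. □

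### 5.3 FROM DECOMPOSITIONS TO VECTORS

**Lemma 5.3** *If $\operatorname{dw}(G)\le l$, then the lists admit an orthogonal choice.*

**Proof.** Fix a schedule of width at most $c+1$. On each of the levels $1,\dots,K$, every thread has one or two positions. Hence threads $2,\dots,c$ are in their bodies throughout
$$J=[\Lambda+1,\,K-\Lambda].$$
The probe's body lies on levels in $[2\Lambda-l,\,K-2\Lambda]$, which is at least $3Q$ away from both ends of $J$.

The clock's body has no two adjacent light positions. By (∗), the clock cannot skip in $J$. We identify the levels of $J$ with the clock's positions. Every event of another thread in $J$ must then occur at a special position.

*Step 1: keys fall on keys.* Consider the two heavy positions of a key of thread $i<c$, both within $J$. Their levels are distinct and differ by $\delta_i-s$, where $s$ is the number of skips of that thread between them.

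Since $\delta_i<3g$, both levels lie in one slot. A slot has at most three special positions, so $s\le1$. The levels thus differ by at least $2g$, which rules out the gate slot. They therefore form a key of the clock's block. No special position lies between them, so $s=0$, and it is the key of thread $i$.

*Step 2: threads $2,\dots,c$ are aligned.* For $2\le i<c$, consecutive keys of thread $i$ are $Q$ positions apart. Within $J$, their levels differ by at most $Q$, and by a positive multiple of $Q$ by Step 1. So the thread does not skip between them. Its blocks therefore coincide with the clock's blocks throughout the probe's body.

*Step 3: marks fall on gates.* By Step 1, the opening key begins on the first level $t_0$ of a block. Number frames from there, and write the level of mark $f$ as
$$t_0+fP+a-\gamma_f.$$
Then $0\le\gamma_0\le3c$. If the probe skips $s_f$ times between marks $f$ and $f+1$, then
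$$\gamma_{f+1}-\gamma_f=s_f-b_f. \tag{1}$$
The levels strictly between these marks meet at most two frames, so $s_f\le6c$. Hence
$$|\gamma_{f+1}-\gamma_f|\le6c<g. \tag{2}$$
All other special positions are more than $7g$ away from the gates of frame $f$. By induction, mark $f$ therefore falls on one of these gates:
$$\gamma_f\in\{0,2k,g\},\qquad k=f\bmod d. \tag{3}$$
In particular, $\gamma_0=0$.

The closing key begins on level $t_0+NQ+g-\gamma_{Nd-1}-s$, where $s\le6c$ counts the skips since the last mark. By Step 1, this level is congruent to $t_0$ modulo $Q$. Thus $\gamma_{Nd-1}=g-s>0$, and (3) gives $\gamma_{Nd-1}=g$.

*Step 4: some block is orthogonal.* In the first and last frames of a block, (3) allows only the values 0 and $g$. By (2), the value cannot change across a block boundary. So some block starts with value 0 and ends with value $g$.

Within that block, let $k_0$ be the last frame with value 0, and let $k_1$ be the first later frame with value $g$. By (2), $k_1\ge k_0+2$. Every frame $k$ strictly between them has value $2k$. Applying (2) at both ends gives
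$$k_0+1\le3c,\qquad k_1-1\ge d-1-3c.$$

Let $k$ be a coordinate of the original vectors, so that $4c\le k\le d-1-4c$. The marks in frames $k$ and $k+1$ fall on gates $2k$ and $2k+2$. If the probe's bit at $k$ is 1, then (1) requires three skips between these marks.

The only special positions between them are gate 0 of frame $k$, gate $g$ of frame $k+1$, and the data positions of frame $k$. So the probe skips on the data position of some thread $i\ge2$. By Step 2 and (∗), that thread's bit at $k$ is 0. Hence the vectors carried in this block are orthogonal. □

**Proof of Theorem 5.1.** For fixed $l$, the graph has $n=O(Nd^2)$ variables and can be built in time $O(Nd^2)$. In its layering, no thread skips and threads $2,\dots,c$ are aligned. A layer thus has at most one side input from these threads and one from the probe, so its size is at most $c+2=l+1$.

By Lemmas 5.2 and 5.3, an $O(n^{l-1-\varepsilon})$ algorithm, where we may assume $\varepsilon\le1$, would decide $c$-OV in time $N^{c-\varepsilon}d^{O(1)}$. This contradicts Theorem 2.2. □

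## 6 LAYERED CAUSAL GRAPHS

We now ask how much width can be saved by departing from the layers. The results of this section are unconditional. Let $w(l)$ be the supremum of the layer sizes over all reduced layered instances with $\operatorname{dw}(G)\le l$.

**Theorem 6.1** *There are constants $C_1,C_2>0$ such that, for all $l\ge3$,*
$$(C_1l)^{l/2}\le w(l)\le(C_2\,l\log l)^{l/2}.$$

Inverting these bounds gives the value $(2+o(1))\log w/\log\log w$ stated in the introduction.

### 6.1 GRAPHS WITH LARGE LAYERS

The lower bound uses a recursive ladder, in the spirit of the Cantor combs of Chung and Seymour [6].

**Proof of the lower bound.** Suppose that $W$ is layered, with one source and one sink. Suppose also that it has a schedule of width at most $h$, where $h\ge3$, on levels $0,\dots,t$, with the sink alone on level $t$. A single arrow is such a graph.

Put $m=\lfloor h/3\rfloor$ and $u=3t$. Take two directed paths
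$$A_0\to\dots\to A_{(m-1)u},\qquad B_u\to\dots\to B_{mu}.$$
For $0\le i<m$, join $A_{iu}$ to $B_{(i+1)u}$ by a rung with three parts in series: a path of $(m-i)u$ arrows, a copy of $W$, and a path of $(i+1)u$ arrows.

Every copy of $W$ begins at distance $mu$ from the source $A_0$ and ends at distance $mu$ from the sink $B_{mu}$. The new graph is therefore reduced and layered, and its largest layer is at least $m$ times that of $W$.

To schedule it, put $A_s$ and $B_s$ on level $s$, and let each part of each rung advance by $t$ levels. A path part has $r$ arrows, where $t\le r\le ht$. For $0\le p\le r$, put its $p$-th variable $\lfloor pt/r\rfloor$ levels after its start. This uses at most $h$ places per level, and the last arrow advances a level. Thus S1 also holds where a rung joins the second path.

Count each part of a rung without its last variable. Each level $s$ then contains variables of at most one part, together with at most $A_s$ and $B_s$. The width is at most $h+2$, and the sink is again alone on its level.

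Start from a single arrow with $h\in\{3,4\}$ of the same parity as $l$, and iterate. We obtain
$$w(l)\ \ge\prod_{\substack{3\le h\le l-2\\ h\equiv l\ (\mathrm{mod}\ 2)}}\lfloor h/3\rfloor\ \ge\ l^{l/2}\,2^{-O(l)}.\qquad\square$$

### 6.2 COMPARING TWO SCHEDULES

The upper bound follows from a more general fact: a schedule has bounded width if it advances along directed paths at roughly the same rate as a narrow one. For a directed path $\pi$, let $\tau[\pi]$ be the number of levels of $\tau$ that it meets.

**Lemma 6.2** *Let $2\le l\le\kappa\le l^2$. Let $\tau^*$ and $\tau$ be schedules of a reduced instance, where $\tau^*$ has width at most $l$. Suppose that every directed path $\pi$ satisfies*
$$l/\kappa\ \le\ \tau[\pi]/\tau^*[\pi]\ \le\ l.$$
*Then $\tau$ has width at most $(C\kappa\log\kappa)^{l/2}$, for an absolute constant $C$.*

**Proof.** Call a variable *central* iff it lies on a directed path from $X$ to $\Phi$. Fix a level $j$ of $\tau$, and let $Z$ be the set of $\tau^*$-levels of its central variables.

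By R1, a variable that is neither central nor isolated shares a child with a central variable. The two have the same level in every schedule. By R2, at most $2l$ variables are isolated. So level $j$ has at most $l|Z|+2l$ variables.

Put $\rho=2\kappa$. A *right chain* at $z\in Z$ is a sequence of elements of $Z$ greater than $z$, each more than $\rho$ times as far from $z$ as its predecessor. Define *left chains* symmetrically. We claim that a left chain and a right chain at the same point have total length at most $l+1$.

For a member $z'$ of either chain, choose a central variable $A$ with $\tau(A)=j$ and $\tau^*(A)=z'$. A path from $X$ to $\Phi$ through $A$ contains a variable $B$ with $\tau^*(B)=z$. By hypothesis,
$$\frac l\kappa\,(|z'-z|+1)\ \le\ |\tau(B)-j|+1\ \le\ l\,(|z'-z|+1).$$
Within one chain, these ranges are pairwise disjoint. The right chain thus gives distinct values $\tau(B)\le j$, and the left chain gives distinct values $\tau(B)\ge j$. At most one value occurs in both. All these variables $B$ lie on level $z$ of $\tau^*$, which proves the claim.

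Let $F(r)$ be the supremum of the sizes of finite sets of integers in which the total chain length at every point is at most $r$. Then $F(-1)=0$ and $F(0)=1$. Consider such a set with minimum 0 and maximum $D>0$.

- In the part below $D/(\rho+1)$, every right chain can be extended by $D$. This part has at most $F(r-1)$ elements.
- The range $[D/(\rho+1),D/2]$ is covered by $O(\rho\log\rho)$ intervals of the form $[y,\,y+y/\rho)\cap[0,D/2]$. Within each, every left chain can be extended by 0 and every right chain by $D$. Each contains at most $F(r-2)$ elements.

The upper half is symmetric. For some $M=O(\rho\log\rho)$, we obtain
$$F(r)\le2F(r-1)+M\,F(r-2),$$
and hence $F(r)\le(2+\sqrt M)^r$ by induction. The width of $\tau$ is therefore at most $l(2+\sqrt M)^{l+1}+2l$. Since $\kappa\le l^2$, this is at most $(C\kappa\log\kappa)^{l/2}$ for a suitable $C$. □

**Proof of the upper bound in Theorem 6.1.** Let $\tau$ be the layering, and let $\tau^*$ have width at most $l$. A path $\pi$ with $p$ variables has $\tau[\pi]=p$ and $p/l\le\tau^*[\pi]\le p$. Apply Lemma 6.2 with $\kappa=l$. □

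The same lemma supplies a substitute for the layering in every reduced graph.

**Theorem 6.3** *Given a reduced instance and an integer $2\le l\le n$, one can either certify $\operatorname{dw}(G)>l$ or compute a decomposition of width at most $(C'l^2\log l)^{l/2}$, for an absolute constant $C'$. The running time is bounded by a polynomial in $n$ that does not depend on $l$.*

**Proof.** Add to S1 and S2 the requirement that $\tau(B)\ge\tau(A)+1$ whenever a directed path of exactly $l$ arrows leads from $A$ to $B$. Every schedule of width at most $l$ meets this requirement.

All these conditions are difference constraints with integer constants. The Bellman–Ford algorithm finds an integer solution $\tau$, or shows that none exists, in polynomial time. In the latter case, $\operatorname{dw}(G)>l$.

Suppose that a schedule $\tau^*$ of width at most $l$ exists. For a path $\pi$ with $p$ variables, both $\tau[\pi]$ and $\tau^*[\pi]$ lie in $[p/l,p]$. Lemma 6.2 with $\kappa=l^2$ gives the stated bound on the width of $\tau$. If $\tau$ exceeds that bound, we may therefore report $\operatorname{dw}(G)>l$. □

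## 7 SUMMARY AND OUTLOOK

Decompositions of bounded width can be found in polynomial time in every reduced causal graph that has one. Thus Theorems 5.2–5.4 of [9] do not need a decomposition in the input. Deciding whether width $l\ge3$ is attainable has time exponent exactly $l-1$ under SETH, even when the layers already give width $l+1$. Accepting width $l^{(1+o(1))l}$ makes the exponent independent of $l$. On reduced layered graphs, the layers themselves give width $l^{(1/2+o(1))l}$ in the worst case.

We leave open whether the factor $\log l$ in Theorem 6.1 is necessary, and whether the clock-and-probe construction can also determine the exact exponent for bandwidth.
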